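\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hull}{\operatorname{hull}}

\title{Fair redistricting is hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kueng, Mixon and Villar proved that it is $\mathsf{NP}$-hard to decide whether $n$ voters in the plane can be divided into $k$ legal districts (balanced, convex and of bounded diameter) so that a party wins a prescribed number of seats.
We strengthen this to the largest possible gap: given a legal map in which the party wins no seats, it is $\mathsf{NP}$-hard to decide whether this is the only legal map or whether another one gives the party $k-1$ seats.
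Assuming the satisfiability hypothesis, this cannot be decided in time $n^{O(k^{1-\alpha})}$ for any $\alpha>0$, whereas time $n^{O(k)}$ suffices.
Like the original theorem, these results allow voters to share a location.
We also show that the exact decision problem remains $\mathsf{NP}$-hard for voters in general position with no bound on diameter.
\end{abstract}

\section{Introduction}

A gerrymandered map can leave a party with far fewer seats than its share of the vote would suggest.
A natural way to challenge such a map is to exhibit an alternative that obeys the same rules and treats the party better.
The challenger does not need the best alternative, since any substantial improvement makes the point.
How hard is it to find one?

Kueng, Mixon and Villar~\cite{KMV} introduced a simple model in which to ask such questions.
There are $n$ voters in the plane, and a map with $k$ districts is \textit{legal} if
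\begin{itemize}
\item the population of each district is within a fixed percentage of $n/k$,
\item the convex hulls of the districts are pairwise disjoint, and
\item each district has diameter at most $d$.
\end{itemize}
They proved that it is $\mathsf{NP}$-complete to decide whether some legal map gives a party at least $m$ seats, even on instances where a legal map is easy to find.
Their reduction separates $m$ seats from $m-1$, and on its instances one can always secure $m/2$ seats in polynomial time.
It therefore leaves room for good approximation algorithms, and also for fast algorithms when $k$ is small.
It relies on the diameter bound, and on towns of voters who share a single location.

Stronger hardness results are known in other models.
For connected districts made of polygonal cells, Chatterjee and DasGupta~\cite{CD} show that the efficiency gap and the seat--vote equation are hard to approximate when populations are written in binary, so that there may be exponentially many voters.
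For connected districts in a general graph, Dippel et al.~\cite{DDNRV} show that the number of seats won by one of two candidates is hard to approximate within $n^{1/3-\epsilon}$.
Cohen-Addad, Klein and Marx~\cite{CKM} prove $\mathsf{W}[1]$-hardness for balanced connected partitions of planar graphs.
Closer to our setting, Eiben, Fomin, Panolan and Simonov~\cite{EFPS} take the districts to be the Voronoi cells of $k$ ballot boxes, with no population constraint.
That problem is $\mathsf{W}[1]$-hard, but planar separators give an algorithm whose exponent is only $O(\sqrt{k})$.
In computational geometry, Agarwal and Suri~\cite{AS} show that it is $\mathsf{NP}$-hard to cover the points of one color by the fewest disjoint triangles that avoid the other color.
We know of no earlier inapproximability result or parameterized lower bound in the model of~\cite{KMV}.

In this work, we show that it is $\mathsf{NP}$-hard to find a legal map that gives a party even one seat.
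This holds when the party has almost half of the vote, a legal map is provided, and some other legal map is promised to give the party all seats but one.
We also show that, unless 3-SAT has a much faster algorithm than is known, there is no analog of the $O(\sqrt{k})$ exponent from~\cite{EFPS}: exhaustive search has a nearly optimal exponent.
The proof uses the diameter bound to pass many independent signals across a single district.
Both results use voters who share a location.
With a separate construction, we prove that the exact problem stays hard when the voters are in general position and the diameter bound is vacuous; we do not prove inapproximability in that setting.
All of these are worst-case statements.
Our instances have narrow margins of victory, and their districts sit at the limits of the population tolerance.

\section{Main result}

We recall the model of~\cite{KMV}.
The voters are the members of $[n]:=\{1,\ldots,n\}$, with locations $\mathsf{loc}\colon[n]\to\mathbb{Q}^2$ and preferences $\mathsf{pref}\colon[n]\to\{0,1\}$.
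A \textbf{map} is an unordered partition $D_1\sqcup\cdots\sqcup D_k=[n]$ into districts.
For rational $\gamma\in(0,1)$ and $d>0$ and an integer $m>0$, consider the following conditions:
\begin{itemize}
\item[(F1)] every district has between $(1-\gamma)\frac{n}{k}$ and $(1+\gamma)\frac{n}{k}$ voters, inclusive;
\item[(F2)] the convex hulls $\hull(\mathsf{loc}(D_l))$ are pairwise disjoint;
\item[(F3)] any two voters in the same district are at distance at most $d$;
\item[(F4)] preference $1$ has a strict majority in at least $m$ districts.
\end{itemize}

\begin{definition}\
\begin{itemize}
\item[(a)]
A map is \textbf{legal} if it satisfies (F1)--(F3), and \textbf{$m$-fair} if it satisfies (F4).
\item[(b)]
Given $(n,k,\mathsf{loc})$, \textbf{$(\gamma,d)$-legal redistricting} asks whether there is a legal map.
Given also $m$ and $\mathsf{pref}$, \textbf{fair $(\gamma,d)$-legal redistricting} asks whether there is an $m$-fair legal map.
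\item[(c)]
The \textbf{$(\gamma,d)$-landslide problem} takes as input $(n,k,\mathsf{loc},\mathsf{pref})$ with $k\geq2$, along with a legal map in which preference $0$ has a strict majority in every district.
It is promised that either this is the only legal map, or some legal map is $(k-1)$-fair.
The task is to decide which.
\end{itemize}
\end{definition}

Our main result is the following, where running times omit factors polynomial in the input length.

\begin{theorem}
\label{thm.main}
Fix any rational $\gamma\in(0,1)$ and $d>0$.
\begin{itemize}
\item[(a)]
The $(\gamma,d)$-landslide problem is $\mathsf{NP}$-hard, and it is $\mathsf{W}[1]$-hard with parameter $k$.
This holds even if all voters lie within distance $d$ of each other and at least $\frac{n}{2}-n^{1/3}$ of them have preference~$1$.
\item[(b)]
If the $(\gamma,d)$-landslide problem can be solved in time $2^{k^{O(1)}}n^{O(k^{1-\alpha})}$ for some $\alpha>0$, then 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1-\beta})}$ for some $\beta>0$.
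\item[(c)]
The $(\gamma,d)$-legal redistricting problem is $\mathsf{NP}$-complete, and it is $\mathsf{W}[1]$-hard with parameter $k$.
\end{itemize}
\end{theorem}

In words, unless $\mathsf{P}=\mathsf{NP}$, the largest number of seats that a party can win has no polynomial-time approximation within any factor.
The gap cannot be widened, since a party that loses every district of one map is a minority and cannot win every district of another.
The assumption that no $\beta$ as in (b) exists is a form of the \textit{satisfiability hypothesis} of Stearns and Hunt~\cite{SH}.
We use it in place of the exponential time hypothesis, whose refutation was recently announced; see~\cite{MIT}.
Under this assumption, (b) nearly matches the $n^{O(k)}$ time needed to list all legal maps (Proposition~\ref{prop.list}).
Part (c) confirms a prediction made in~\cite{KMV}.

We say the voters are in \textbf{general position} if their locations are distinct and no three are collinear.

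\begin{theorem}
\label{thm.general}
Fix any rational $\gamma\in(0,1)$ and $d>0$.
Then fair $(\gamma,d)$-legal redistricting is $\mathsf{NP}$-complete, and $\mathsf{W}[1]$-hard with parameter $k$, even if $k$ divides $n$ and the voters are in general position and within distance $d$ of each other.
\end{theorem}

Every instance of this kind has a legal map consisting of parallel strips, so the difficulty comes entirely from fairness.

Membership in $\mathsf{NP}$ is clear in both theorems, since (F1)--(F4) can be checked in polynomial time.
For hardness, we first describe a reduction from a flow problem and prove its correctness.
We then construct two families of hard flow instances, which give Theorem~\ref{thm.main}.
Finally, we adapt the reduction to voters in general position, and we record the $n^{O(k)}$ upper bound.

\begin{definition}
A \textbf{network} is a connected directed graph $(V,E)$ in which every vertex has an outgoing edge and every edge $e$ has a nonempty finite list $A_e$ of positive integers.
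Some vertices may be designated as \textbf{hubs}.
At a hub, the incoming edges are paired bijectively with the outgoing edges, and paired edges have the same list.
A \textbf{flow} assigns a value $f(e)\in A_e\cup\{0\}$ to each edge so that inflow equals outflow at every vertex and paired edges have equal values.
\end{definition}

Every network has the zero flow.
It will be hard to tell whether there is any other.
Identify $V$ with $[h]$, and put
\[
b_v:=\sum_{e\text{ out of }v}\max A_e,
\qquad
W:=\sum_{v\in V}b_v,
\qquad
B:=W+1,
\qquad
\sigma_j:=1-\frac{2j}{B}.
\]
For an edge $e$, write $A_e=\{a_1<\cdots<a_J\}$ and $a_0=0$, and note that $J<B$.
We call $a_j-a_{j-1}$ the $j$th \textbf{increment} of $e$.
A \textbf{cut} chooses $c_e\in\{0,\ldots,J\}$ for each edge $e$, gives the first $c_e$ increments to the head of $e$, and gives the rest to the tail.
Setting $f(e):=a_{c_e}$, the increments given to $v$ sum to
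\begin{equation}
\label{eq.cut}
b_v+\sum_{e\text{ into }v}f(e)-\sum_{e\text{ out of }v}f(e).
\end{equation}
Thus, inflow equals outflow at $v$ exactly when $v$ receives a total of $b_v$.

To exclude the zero flow, we will sometimes \textbf{pin} an edge $e_0$ with $1\in A_{e_0}$.
This means that we discard the first increment of $e_0$, subtract $1$ from $W$ and from $b_v$ for the head $v$ of $e_0$ (keeping $B$), and only consider cuts with $c_{e_0}\geq1$.
Then \eqref{eq.cut} remains valid, and $W$ is still both the sum of the $b_v$ and the sum of all increments.

A \textbf{layout} of a network assigns to each edge $e$ a \textbf{port} $p_e\in\mathbb{Q}^2$ and a unit vector $\nu_e\in\mathbb{Q}^2$ with the following properties, where $P_v$ is the convex hull of the ports of the edges at $v$:
\begin{itemize}
\item[(L1)] if $e=(u,v)$, then $\langle p_{e'}-p_e,\nu_e\rangle$ is negative for every other edge $e'$ at $u$, and positive for every other edge $e'$ at $v$;
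\item[(L2)] $P_u\cap P_v=\emptyset$ whenever $u$ and $v$ are distinct and nonadjacent;
\item[(L3)] for every edge $e$, the line through $p_e$ perpendicular to $\nu_e$ contains none of the sets $P_w$;
\item[(L4)] if an incoming edge $e$ is paired with an outgoing edge $e'$, then $\nu_{e'}=\nu_e$ and $p_{e'}=p_e+2\nu_e$; any other two ports at a common vertex are at distance less than $2$.
\end{itemize}
By (L1), an edge $e=(u,v)$ satisfies $P_u\cap P_v=\{p_e\}$, and the ports at a vertex are distinct.
Together with (L2), this shows that $p_e$ belongs to no third set $P_w$.

\medskip

We now convert a network with a layout into an instance of the landslide problem.
Pick a small rational $\epsilon>0$.
Since we may rescale the final instance, we assume $d=2-\epsilon^4$.
Let $\nu_e^\perp$ be a unit vector perpendicular to $\nu_e$, and define local coordinates
\[
[s,t]_e:=p_e+s\epsilon^3\nu_e+t\epsilon^2\nu_e^\perp.
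\]
The \textbf{corridor} of $e=(u,v)$ is the thin rectangle $|s|,|t|\leq1$.
We call $[-1,\pm1]_e$ corners of $u$, and $[1,\pm1]_e$ corners of $v$.
Let $P_v^\epsilon$ be the convex hull of the corridors at $v$.
We take $\epsilon\leq\frac{1}{2B}$ small enough that
\begin{itemize}
\item[(G1)] for $e=(u,v)$, the other corridors at $u$ lie in $\{[s,t]_e:s<-1-2|t|\}$, and the other corridors at $v$ lie in $\{[s,t]_e:s>1+2|t|\}$;
\item[(G2)] $P_u^\epsilon\cap P_v^\epsilon=\emptyset$ for distinct nonadjacent $u$ and $v$, the corridors are pairwise disjoint, and the corridor of $e$ meets $P_w^\epsilon$ only if $w$ is an endpoint of $e$;
\item[(G3)] for every edge $e$ and vertex $w$, some corridor at $w$ lies in $\{[s,t]_e:|s|>1+2|t|\}$;
\item[(G4)] any two points in corridors at a common vertex are within distance $d$, unless they lie in the two corridors of a pair.
\end{itemize}
For small $\epsilon$, these follow from (L1)--(L4), respectively.
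Indeed, each corridor lies within $2\epsilon^2$ of its port, and a point near a port that is off the line $s=0$ has $|s|$ of order $\epsilon^{-3}$ and $|t|=O(\epsilon^{-2})$.
The slack in each of (L1)--(L4) is an inner product or a squared distance, or the difference between $4$ and a squared distance, and has polynomial bit length.
Hence $\epsilon$ can be taken to have polynomial bit length as well.

Let $\Delta$ be twice the maximum degree of the network.
Let $H$ be the least integer with $H\geq2\Delta Bh$ for which $H/(1-\gamma)$ is an integer, and put
\[
L:=(2^\Delta-1)H,
\qquad
\lambda:=8h,
\qquad
\mu:=\frac{\lambda L}{1-\gamma},
\qquad
U:=(1+\gamma)\mu,
\qquad
k:=2h.
\]
Note that $\mu$, $\gamma\mu=\mu-\lambda L$ and $U$ are positive multiples of $\lambda$.
We refer to $\lambda$ voters as one \textbf{unit}.
As in~\cite{KMV}, we place voters in ``towns,'' each at a single point (see Figure~\ref{fig.corridor}).
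\begin{itemize}
\item
The $j$th increment of $e$ becomes a ``border town'' with that many units, located at $[\sigma_j,0]_e$.
\item
Each $v\in[h]$ has $\Delta$ ``anchors,'' placed at its corners with at least one at every corner.
The anchor of type $\tau\in[\Delta-1]$ has $2^\tau H+Bv$ units.
The anchor of type $0$ has $H-(\Delta-1)Bv-b_v$ units, which is more than $H/2$.
Together they have $L-b_v$ units.
\item
Each vertex $u$ selects one outgoing edge $e$.
It has a ``swing town'' of $4$ voters at $[-\frac{1}{B},\frac12]_e$ and a ``city'' of $U-4$ voters at $[0,\frac12]_e$.
\end{itemize}
The swing town is the midpoint of the corner $[-1,1]_e$ and the first border town of $e$.
Encoding labels in the sizes of the anchors is in the spirit of the classical reduction to 4-Partition~\cite{GJ}.
In total, $n=h(\lambda L+U)=k\mu$, and so (F1) asks for populations between $\lambda L$ and $U$.

\begin{figure}
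\begin{center}
\begin{tikzpicture}[x=2.2cm,y=1.5cm]
\foreach \dx/\ua/\va in {0/0.6/1, 3.4/-0.2/0.2}{
\begin{scope}[shift={(\dx,0)}]
\fill[black!15] (-1.4,1)--(-1,1)--(\ua,0)--(-1,-1)--(-1.4,-1)--cycle;
\fill[black!30] (1.4,1)--(1,1)--(\va,0)--(1,-1)--(1.4,-1)--cycle;
\foreach \xx in {-1,1}{\foreach \yy in {-1,1}{\fill (\xx,\yy) circle (3pt);}}
\foreach \xx in {0.6,0.2,-0.2,-0.6}{\fill (\xx,0) circle (1.5pt);}
\draw[fill=white] (-0.2,0.5) circle (1.5pt);
\node at (0,0.5) {$\star$};
\node at (-1.2,0) {$u$};
\node at (1.2,0) {$v$};
\end{scope}}
\draw (3.23,0.5)--(3.4,0.5);
\end{tikzpicture}
\end{center}
\caption{\label{fig.corridor} The corridor of $e=(u,v)$ in local coordinates, with anchors (large dots), border towns (small dots), a swing town (circle) and a city (star). When $c_e=0$ (left), the swing town is trapped in the district of $u$. When $c_e\geq1$ (right), it is free to join the city.}
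\end{figure}

To specify preferences, define the \textbf{lead} of a set of voters to be the number with preference $1$ minus half of the size of the set.
Fix a spanning tree of the network, rooted at vertex $1$.
If a tree edge $e$ separates $i$ vertices from the root, put $\phi(e):=4i$ if $e$ points away from the root and $\phi(e):=-4i$ otherwise.
Put $\phi(e):=0$ off the tree.
Then
\begin{equation}
\label{eq.phi}
\sum_{e\text{ into }v}\phi(e)-\sum_{e\text{ out of }v}\phi(e)=4
\qquad\text{for every }v\neq1.
\end{equation}
We give lead $2$ to each swing town, lead $-1$ to each city, lead $\phi(e)$ to the first border town of $e$, and lead $-3-\sum_{e\text{ out of }v}\phi(e)$ to the type-$1$ anchor of $v$.
All other towns have lead $0$.
This is possible because all populations are even, $|\phi(e)|\leq\lambda/2$, and the lead of an anchor is at most $\lambda+3$ in absolute value.
The whole construction takes time polynomial in $2^\Delta$, $W$ and the bit length of the layout.

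\begin{lemma}
\label{lem.reduction}
The instance constructed above has the following properties.
\begin{itemize}
\item[(a)] The zero flow gives a legal map in which every district has lead $-1$.
\item[(b)] Every nowhere-zero flow gives a legal map that is $(k-1)$-fair.
\item[(c)] Every legal map determines a flow. If that flow is zero, then the map is the one in (a).
\end{itemize}
\end{lemma}

\begin{proof}
For (a) and (b), take the cut that corresponds to the flow.
The district of a vertex consists of its anchors and the border towns that the cut gives it.
Each city starts a district of its own.
The swing town of $u$ joins the district of $u$ in (a), where it does not change the convex hull, and it joins the city of $u$ in (b).
By \eqref{eq.cut}, the populations are $\lambda L+4$ and $U-4$ in (a), and $\lambda L$ and $U$ in (b).
This gives (F1).

For (F2), consider an edge $e=(u,v)$ and write $c=c_e$.
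By (G1), the districts of $u$ and $v$ are contained in the convex sets
\[
\{[s,t]_e:s+(1+\sigma_{c+1})|t|\leq\sigma_{c+1}\}
\qquad\text{and}\qquad
\{[s,t]_e:s-(1-\sigma_c)|t|\geq\sigma_c\},
\]
respectively.
These sets are disjoint because $\sigma_{c+1}<\sigma_c$.
On the line $t=\frac12$, they occupy $s\leq-\frac{c+1}{B}$ and $s\geq1-\frac{c}{B}>0$.
If $e$ carries a city, then both sets miss the city, and when $c\geq1$, they also miss the segment from the city to the swing town.
All remaining pairs of districts are separated by (G2).

For (F3), by (G4) it suffices to consider an incoming edge $e$ that is paired with an outgoing edge $e'$.
Here, $c_e=c_{e'}=c$.
The anchors and border towns of the hub in these two corridors lie at points $[s,t]_e$ with $s\geq\sigma_c$ and $[s',t']_{e'}$ with $s'\leq\sigma_{c+1}$.
By (L4) and $\epsilon\leq\frac{1}{2B}$, the squared distance between two such points is at most
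\[
(2-2\epsilon^3/B)^2+4\epsilon^4
\leq(2-4\epsilon^4)^2+4\epsilon^4
<d^2.
\]

In (a), each city has lead $-1$, and the district of each vertex has lead $-3+2=-1$.
In (b), each city's district has lead $1$.
Also, every first border town has moved from tail to head, so by \eqref{eq.phi}, the district of each $v\neq1$ has lead $-3+4=1$.
This proves (a) and (b).

For (c), consider any legal map.
By (F2), no town is split.
By (F1), a district that contains a city contains no other city, no anchor and no border town.
The other $h$ districts therefore share the $hL$ units in the anchors and border towns.
Since the swing towns hold $4h<\lambda$ voters in total, (F1) forces each of these districts to have at least $L$ units, and hence exactly $L$.

We claim that each of these $h$ districts has exactly one anchor of each type.
Suppose this holds for all types above $\tau$.
Then a district with two anchors of type $\tau$ has at least $2^\Delta H>L$ units if $\tau\geq1$, and more than $(2^\Delta-2)H+H=L$ units if $\tau=0$.
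As there are $h$ anchors of type $\tau$, the claim follows by downward induction.
Now suppose a district takes its type-$\tau$ anchor from vertex $v_\tau$ and has $y$ units in border towns.
Since it has $L$ units in all,
\[
B\big(v_1+\cdots+v_{\Delta-1}-(\Delta-1)v_0\big)=b_{v_0}-y.
\]
The right-hand side is smaller than $B$ in absolute value, so both sides vanish.
Treat the districts in the order $v_0=1,2,\ldots,h$.
By induction, the anchors of all vertices below $v_0$ are already used, so $v_\tau\geq v_0$ for every $\tau$, and therefore $v_\tau=v_0$.
Thus, each vertex $v$ has its own district, which contains all of its anchors and exactly $b_v$ units in border towns.

Next, we show that a border town $[\sigma_j,0]_e$ of $e=(u,v)$ belongs to the district of $u$ or $v$.
Suppose it belongs to the district of another vertex $w$.
By (G3), $w$ has an anchor $[s,t]_e$ with $|s|>1+2|t|$.
The segment from the town to this anchor passes through a point $[\pm1,t']_e$ with $|t'|\leq2|t|/(|s|-1)<1$.
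That point lies between two anchors of $u$ or two anchors of $v$, contradicting (F2).
Moreover, if $u$ has the $j$th border town of $e$, then its hull contains the segment from $[-1,0]_e$ to $[\sigma_j,0]_e$, and so $u$ has all of the later ones.
The map therefore distributes the border towns according to a cut, and by \eqref{eq.cut}, the corresponding $f$ has equal inflow and outflow at every vertex.

Finally, let an incoming edge $e$ be paired with an outgoing edge $e'$.
If $c_e>c_{e'}$, then the hub has border town number $c_e$ on both edges.
These two towns are at distance $2>d$, contradicting (F3).
Hence $f(e)\leq f(e')$ for every pair at the hub.
Since inflow equals outflow, all of these are equalities, and $f$ is a flow.
If $f=0$, then each swing town lies in the hull of the district of its vertex, so (F2) places it there, and we have the map in (a).
\end{proof}

\medskip

It remains to construct hard networks and their layouts.
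A \textbf{constraint system} consists of a bipartite graph with sides $X$ and $Y$, an alphabet $[N]$, and a set $S_{xy}\subseteq[N]^2$ for each edge $xy$.
We call the edges \textbf{constraints}.
A solution assigns a value in $[N]$ to each member of $X\cup Y$ so that the pair of values on each constraint $xy$ belongs to $S_{xy}$.
We assume that the graph is connected and has an edge, and that each $S_{xy}$ is nonempty.
A network \textbf{encodes} the system if it has a nowhere-zero flow when the system has a solution, and only the zero flow otherwise.
The following lemma is a flow version of the row-and-column encoding in Marx's grid tiling problem~\cite{Marx07}.

\begin{lemma}
\label{lem.cycles}
Consider a directed graph that is a union of directed cycles $C_z$ for $z\in X\cup Y$.
Suppose that cycles from the same side are vertex-disjoint, and that $C_x$ and $C_y$ share an edge if and only if $xy$ is a constraint.
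Give an edge the list
\[
[N],
\qquad
\{(N+1)b:b\in[N]\},
\qquad\text{or}\qquad
\{a+(N+1)b:(a,b)\in S_{xy}\}
\]
according as it lies only on some $C_x$ with $x\in X$, only on some $C_y$ with $y\in Y$, or on both $C_x$ and $C_y$.
Then this network, with no hubs, encodes the system.
\end{lemma}

\begin{proof}
Given a solution, send the value of $x$ around each $C_x$, and $N+1$ times the value of $y$ around each $C_y$.
This is a nowhere-zero flow.
Conversely, write any flow as $f=f'+(N+1)f''$, where $f'$ and $f''$ take values in $\{0,\ldots,N\}$.
Then $f'$ is supported on the disjoint cycles $C_x$, and $f''$ on the disjoint cycles $C_y$.
Comparing inflow and outflow modulo $N+1$ shows that $f'$ is constant on each $C_x$, and it follows that $f''$ is constant on each $C_y$.
For each constraint $xy$, these constants form a pair in $S_{xy}\cup\{(0,0)\}$.
By connectivity, either all of the constants are zero or they form a solution.
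\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a) and (c)]
Deciding whether a graph on $[N]$ has a clique of size $\kappa$ is $\mathsf{NP}$-hard~\cite{GJ} and $\mathsf{W}[1]$-hard with parameter $\kappa$~\cite{DF}.
We may assume the graph has an edge.
Take $X=\{x_1,\ldots,x_\kappa\}$ and $Y=\{y_1,\ldots,y_\kappa\}$, and let $S_{x_iy_j}$ be the equality relation if $i=j$ and the adjacency relation otherwise.
This system has a solution exactly when there is a clique of size $\kappa$.

We draw the cycles in the integer grid.
Let $C_{x_i}$ be the counterclockwise boundary of the rectangle $[0,4\kappa+3]\times[2i-2,2i-1]$.
Let $C_{y_j}$ start at $(3j,0)$ and take the unit steps
\[
(\rightarrow\,\uparrow\,\uparrow)^\kappa\ \rightarrow\,\rightarrow\ (\downarrow\,\leftarrow\,\downarrow)^\kappa\ \downarrow\,\leftarrow\,\leftarrow\,\uparrow.
\]
This is a simple cycle that visits three consecutive points at each height from $-1$ to $2\kappa$, so the translates $C_{y_j}$ are disjoint.
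Their first coordinates lie in $[3,4\kappa+2]$.
Each has a horizontal step at every one of these heights, directed right at even heights and left at odd heights, just as in the rectangles.
Hence every $C_{x_i}$ shares an edge with every $C_{y_j}$, no grid segment is used in both directions, and Lemma~\ref{lem.cycles} applies.
We call the result the \textbf{grid network}.
It has $h=O(\kappa^2)$, $\Delta\leq8$ and $W=O(\kappa^2N^2)$.

For $e=(u,v)$, put $p_e:=\frac12(u+v)$ and $\nu_e:=v-u$.
Conditions (L1), (L2) and (L4) are immediate.
For (L3), each line in question fixes one coordinate at a value in $\mathbb{Z}+\frac12$, and no two ports at a vertex lie on the same such line.
Since there are no hubs, we may shrink the ports into a set of diameter less than $1$, after which all voters are within distance $d$ of each other.
By Lemma~\ref{lem.reduction}, we obtain in polynomial time an equivalent instance of the landslide problem with $k=O(\kappa^2)$.
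By Lemma~\ref{lem.reduction}(a), exactly $\frac n2-k$ voters have preference $1$, and $k\leq n^{1/3}$ because $\mu\geq\lambda H\geq k^2$.
This proves (a).

For (c), pin a vertical edge of $C_{x_1}$, whose list is $[N]$, and place the towns as before, ignoring preferences.
The proof of Lemma~\ref{lem.reduction} still shows that a nowhere-zero flow gives a legal map and that every legal map determines a flow.
That flow is now nonzero on the pinned edge, so a legal map exists exactly when there is a clique of size $\kappa$.
\end{proof}

If we replace $\phi$ by $0$, then the map in Lemma~\ref{lem.reduction}(b) gives each preference exactly $k/2$ seats.
It is therefore just as hard to distinguish no seats from an even split.

The grid network spends a district on every crossing of two cycles.
For (b), we instead use hubs, each of which reverses the order of a whole bundle of paths.
A \textbf{round} is a permutation of $[T]$ obtained by partitioning $[T]$ into intervals, called \textbf{blocks}, and reversing each of them.
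The next lemma is the divide-and-conquer method of Pinter and Skiena~\cite{PS}, run in parallel.

\begin{lemma}
\label{lem.rounds}
Every permutation of $[T]$ can be written, in polynomial time, as a product of at most $\lceil\log_2T\rceil^2$ rounds.
\end{lemma}

\begin{proof}
A binary string of length $T$ can be sorted in $\lceil\log_2T\rceil$ rounds: sort its two halves in parallel, and then reverse the interval formed by the $1$s of the first half and the $0$s of the second.
To realize a permutation, mark each item by the half of $[T]$ that contains its destination, sort the marks, and then recurse on the two halves in parallel.
\end{proof}

\begin{lemma}
\label{lem.hubs}
Given a constraint system with $K\geq2$ constraints and alphabet $[N]$, one can construct, in time polynomial in $K$ and $N$, a network that encodes it and a layout of this network, with $h=O(K\log^2K)$, $\Delta=O(K)$ and all list entries below $(N+1)^2$.
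\end{lemma}

\begin{proof}
For each constraint $g$, create two vertices and an edge $g^-\to g^+$.
For each $z\in X\cup Y$, order the constraints at $z$ cyclically as $g_1,g_2,\ldots$, and complete a cycle $C_z$ by adding new edges $g_i^+\to g_{i+1}^-$ (parallel edges are allowed).
By Lemma~\ref{lem.cycles}, this gives a network $G_0$ that encodes the system.
Every vertex of $G_0$ has degree $3$, and each of its $T:=3K$ edges joins a minus vertex and a plus vertex.
Number the edge ends at the minus vertices by $[T]$ so that each vertex receives a consecutive triple, and do the same at the plus vertices.
The edges then define a permutation of $[T]$, which we write as a product of $R=O(\log^2K)$ rounds using Lemma~\ref{lem.rounds}.

The new network has columns $0,\ldots,R+1$.
Columns $0$ and $R+1$ consist of the minus and plus vertices, which we view as blocks of size $3$.
Column $j\in[R]$ has one hub for each block of the $j$th round.
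In addition, for $i\in[T]$ and $0\leq j\leq R$, there is a ``connector'' vertex $(i,j)$, adjacent to the blocks that contain $i$ in columns $j$ and $j+1$.
At the hub $\{a,\ldots,b\}$ of column $j$, we pair the edge to $(a+b-i,j-1)$ with the edge to $(i,j)$.
Following these pairs decomposes the edges into $T$ paths, one for each edge of $G_0$ and with the same endpoints.
Each path inherits the direction and the list of that edge.
A flow is constant along each path, so the flows of the new network correspond to those of $G_0$.
The stated bounds are immediate.

For the layout, give the block $\{a,\ldots,b\}$ of column $j$ the center $o:=(3j,\frac{a+b}{2T})$.
For each $i$ in the block, choose a rational unit vector $\omega_i$ with positive first coordinate such that the height of $o+\omega_i$ is within $\frac{1}{3T}$ of $\frac iT$.
(One may take $\omega_i=(\frac{1-\theta^2}{1+\theta^2},\frac{2\theta}{1+\theta^2})$ with $\theta\in\frac{1}{6T}\mathbb{Z}$.)
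The second coordinate of $\omega_i$ is less than $\frac12$ in absolute value, so $\omega_i$ is within $30^\circ$ of horizontal.
The edges from this block to $(i,j)$ and to $(a+b-i,j-1)$, when they exist, receive the ports $o+\omega_i$ and $o-\omega_i$, respectively.
We take $\nu_e=\pm\omega_i$, pointing away from $o$ if $e$ leaves the block and toward $o$ if $e$ enters it.

The set $P_v$ of the connector $v=(i,j)$ is a segment whose heights are within $\frac{1}{3T}$ of $\frac iT$.
Its first coordinates lie in $(3j,3j+3)$ and span a length between $1$ and $3-\sqrt3$.
In particular, it is shorter than $2$ and within $30^\circ$ of horizontal.
The ports of a block are distinct points of a unit circle, and two of them are antipodal exactly when their edges are paired.
These facts give (L1) and (L4).
For (L2), the set of the block $\{a,\ldots,b\}$ in column $j$ lies in $[3j-1,3j+1]\times[\frac{a-1/3}{T},\frac{b+1/3}{T}]$, and so the sets of any two nonadjacent vertices have disjoint ranges in one of the two coordinates.
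For (L3), the lines in question are within $30^\circ$ of vertical, whereas each $P_w$ either is a nondegenerate triangle or contains a segment within $30^\circ$ of horizontal.
\end{proof}

We also need a compression of 3-SAT due to Marx~\cite{Marx10}.
The form below follows by applying Theorems~3.1 and~4.1 of~\cite{KMPS} to the usual linear-size encoding of a formula as an instance of 3-coloring.

\begin{proposition}[Marx~\cite{Marx10}; Karthik--Marx--Pilipczuk--Souza~\cite{KMPS}]
\label{prop.marx}
Given a 3-CNF formula with $M$ clauses and an even integer $K$ with $6\leq K\leq M$, one can construct a constraint system on a $3$-regular bipartite graph with at most $K$ vertices and alphabet size $N=2^{O((M/K)\log K)}$ that has a solution if and only if the formula is satisfiable.
The construction takes time polynomial in $M$ and $N$.
\end{proposition}

Our standing assumptions cost nothing here: we reject if some $S_{xy}$ is empty, and we treat connected components separately.

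\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
Suppose the landslide problem can be solved in time $2^{O(k^a)}n^{O(k^{1-\alpha})}$, where without loss of generality $a\geq1$ and $\alpha<1$.
Given a formula with $M$ clauses, apply Proposition~\ref{prop.marx} with $K=\Theta(M^{1/(4a)})$, followed by Lemmas~\ref{lem.hubs} and~\ref{lem.reduction}.
This takes time $2^{O(K)}(MN)^{O(1)}=2^{O((M/K)\log K)}$, which also bounds $n$, and it gives $k=O(K\log^2K)$.
The logarithm of the total running time is then
\[
O\Big(k^a+k^{1-\alpha}\,\frac{M}{K}\log K\Big)
=O\big(M^{1/2}+MK^{-\alpha}\log^3K\big)
=O\big(M^{1-\alpha/(5a)}\big).
\qedhere
\]
\end{proof}

\medskip

We turn to Theorem~\ref{thm.general}.
Once the voters of a town are spread out, (F2) no longer prevents a map from splitting the town.
We will make splitting incompatible with (F4) instead.
The following lemma, a relative of the grid estimates in~\cite{KMV}, says how far we may move points.

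\begin{lemma}
\label{lem.perturb}
Let $Z\subseteq\frac1q\mathbb{Z}^2$ have diameter at most $\ell$, where $q,\ell\geq1$, and put $\delta:=1/(10\ell q^2)$.
Let $Z_1,Z_2\subseteq Z$ be nonempty, and let $Z_i'$ be a finite set within Hausdorff distance $\delta$ of $Z_i$.
\begin{itemize}
\item[(a)] If $\hull(Z_1)$ and $\hull(Z_2)$ are disjoint, then so are $\hull(Z_1')$ and $\hull(Z_2')$.
\item[(b)] If $\hull(Z_1)$ meets the interior of $\hull(Z_2)$, then $\hull(Z_1')$ meets $\hull(Z_2')$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\Pi:=\hull(Z_1)-\hull(Z_2)$ is a possibly degenerate convex polygon with vertices in $\frac1q\mathbb{Z}^2$ and diameter at most $2\ell$.
The origin lies outside $\Pi$ in (a), and in its interior in (b).
In both cases, its distance to the boundary is either the norm of a nonzero vertex or the height of a nondegenerate grid triangle with base at most $2\ell$.
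This distance is therefore at least $1/(2\ell q^2)>2\delta$.
In each unit direction, the support functions of $\Pi$ and $\Pi':=\hull(Z_1')-\hull(Z_2')$ differ by at most $2\delta$.
Hence $0\notin\Pi'$ in (a), and $0\in\Pi'$ in (b).
\end{proof}

Start from the grid network, pinned as in the proof of Theorem~\ref{thm.main}(c).
We now regard its vertices as points of $\mathbb{Z}^2$, and we write $\iota(v)\in[h]$ for their labels.
Call voters with preference $1$ \textbf{red} and the others \textbf{blue}.
Put $Q_v:=v+[-\frac25,\frac25]^2$.
For $e=(u,v)$, let $\nu_e^*$ be $v-u$ with its two coordinates swapped, and redefine
\[
[s,t]_e:=\tfrac12(u+v)+\tfrac{s}{10}(v-u)+\tfrac{2t}{5}\nu_e^*.
\]
The corridor of $e$ is now the gap between the squares $Q_u$ and $Q_v$.
Choose polynomially large integers $\mu$ and $H$ with $(1-\gamma)\mu=4H$, $H\geq B(h+1)+2$ and $\gamma\mu\geq2B$, and put $r:=2H+1$.
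We create the following towns.
\begin{itemize}
\item
Each vertex $v$ has a ``first anchor'' at $v-(\frac25,\frac25)$ with $H+B\iota(v)$ red voters and $r-1-b_v$ blue voters.
It has a ``second anchor'' at $v+(\frac25,\frac25)$ with $r-H-B\iota(v)-b_v$ red voters.
The segment between them is the \textbf{bar} of $v$.
\item
If the $j$th increment of $e$ equals $w$, it gives a border town of $w$ red voters at $[\sigma_j,0]_e$.
It also gives two ``shadows'' of $w$ blue voters each: a tail shadow at $[-\frac{j+1/2}{B},\frac12]_e$ and a head shadow at $[1-\frac{j-1/2}{B},-\frac12]_e$.
\item
Each edge $e$ has two blue cities, at $[0,\pm\frac12]_e$.
Each anchor has two blue ``guards,'' located below.
\end{itemize}
There are $g:=2|E|+4h\geq6h$ cities and guards.
We divide $g\mu+h(\gamma\mu-1)-W$ voters among them as evenly as possible, so that each has between $\mu$ and $\mu+\frac16\gamma\mu+1$.
Put $k:=h+g$ and $m:=h$.
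Since $2r-1=(1-\gamma)\mu+1$, there are $n=k\mu$ voters, and exactly $hr$ of them are red.

We call the locations listed above the \textbf{original sites}.
They lie in $\frac{1}{20B}\mathbb{Z}^2$; let $\delta_1<10^{-3}$ be the tolerance that Lemma~\ref{lem.perturb} gives for them.
Write $\xi(x,y):=x+y$.
We place the voters in three steps.
\begin{itemize}
\item[(i)]
Move each site by less than $\delta_1/3$, so that no three sites are collinear and no two have the same value of $\xi$.
\item[(ii)]
For each moved anchor $z$, put its guards at $z\pm(\zeta,-\zeta)$.
Here $\zeta>0$ is chosen so that $2\zeta$ is less than $\delta_1/3$ and less than the distance from any moved site to any line through two others.
Let $\delta_2$ be the tolerance that Lemma~\ref{lem.perturb} gives for the moved sites together with the guards.
\item[(iii)]
Put the voters of each town within $\min\{\delta_1/3,\delta_2\}$ of its current site, with all $n$ voters in general position.
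In each first anchor, put three red voters near the vertices of a small triangle around the site, and put the blue voters inside the triangle that these three form.
\end{itemize}
Steps (i) and (iii) can be performed one point at a time on a fine grid, because each new point must avoid polynomially many lines, and fewer than $t$ lines cannot cover a $t\times t$ grid.
All coordinates have polynomial bit length, and the construction takes polynomial time.
At the very end, we shrink the instance to diameter at most $d$, so we may ignore (F3).

\begin{lemma}
\label{lem.general}
If the grid network has a nowhere-zero flow, then this instance has an $m$-fair legal map.
If this instance has an $m$-fair legal map, then the grid network has a nonzero flow.
\end{lemma}

\begin{proof}
Take the cut of a nowhere-zero flow.
Give each vertex $v$ its two anchors and the border towns that the cut assigns to it.
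With each of these border towns, give $v$ the tail shadow if $v$ is the tail of the edge, and the head shadow otherwise.
This district has $r$ red voters and $r-1$ blue voters.
The remaining tail shadows of $e$ join the city at $[0,\frac12]_e$, and the remaining head shadows join the city at $[0,-\frac12]_e$.
Each guard is a district.
This map satisfies (F4).
It satisfies (F1) because a city receives at most $W\leq\frac12\gamma\mu-1$ additional voters.

To verify (F2), we first work with the original sites.
In the corridor of $e=(u,v)$, with $c=c_e$, attach to the side of $Q_u$ the triangle with apex $[\sigma_{c+1},0]_e$, and attach to the side of $Q_v$ the triangle with apex $[\sigma_c,0]_e$.
These isosceles triangles have base $\frac45$ and height at most $\frac15$, so the enlarged squares are convex.
They are pairwise disjoint since $\sigma_{c+1}<\sigma_c$.
Within the corridor, they occupy $s\leq-\frac{c+1}{B}$ and $s\geq1-\frac cB$ on the lines $t=\pm\frac12$.
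Thus, each enlarged square contains the district of its vertex, and the districts of the cities are disjoint segments that miss all of the enlarged squares.
By Lemma~\ref{lem.perturb}(a), all districts other than guards have disjoint hulls.
The voters of a guard are within $\delta_1$ of the original site of its anchor, so the same argument separates a guard from every district except for its twin guard and the district of its anchor.
In that district, the anchor is the unique maximizer or minimizer of $\xi$ among the sites, by a margin of at least $\frac1{10}$ before step (i), and so it remains so afterwards.
The two guards are other points with the same value of $\xi$, and hence lie outside the hull of the moved sites.
Lemma~\ref{lem.perturb}(a) with tolerance $\delta_2$ completes the proof of (F2).

Conversely, consider an $m$-fair legal map, and call a district with a red majority \textit{winning}.
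By (F1), a winning district has at least $2r-2$ voters, and so at least $r$ red voters.
As there are only $hr$ red voters, there are exactly $h$ winning districts, they contain all of the red voters, and each has exactly $r$ red voters and at most $r-1$ blue voters.
We claim the following.
\begin{itemize}
\item[($*$)]
No winning district has red voters from three towns whose moved sites $p,z,p'$ satisfy $\xi(p)<\xi(z)<\xi(p')$, where $z$ is an anchor.
\end{itemize}
Indeed, the line through $z$ in direction $(1,-1)$ crosses the open segment $pp'$, so by the choice of $\zeta$, one guard of $z$ lies in the interior of the triangle $pzp'$.
(This way of piercing all triangles with linearly many points goes back to Katchalski and Meir~\cite{KM}.)
By Lemma~\ref{lem.perturb}(b) and (F2), the district would contain all voters of that guard.
This is impossible since $\mu\geq r$.

By ($*$), a winning district has red voters from at most two anchors.
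There are $2h$ anchors and $h$ winning districts, so each winning district has all of the red voters of exactly two anchors.
Two first anchors have more than $r$ red voters, so each winning district has the first anchor of some $v$ and the second anchor of some $w$.
These contribute $r+B(\iota(v)-\iota(w))-b_w$ red voters, which forces $\iota(v)\leq\iota(w)$.
Summing over the winning districts shows that $v=w$ in each of them.
Thus, each vertex $v$ has its own winning district, with exactly $b_v$ red voters from border towns.
By step (iii) and (F2), this district also contains the $r-1-b_v$ blue voters of its first anchor.

For the rest of the proof, we argue with the original sites and use Lemma~\ref{lem.perturb}(b) with tolerance~$\delta_1$.
Suppose a voter from a border town $p$ of $e=(u,v)$ belongs to the district of $w\notin\{u,v\}$.
The value $\xi(p)$ is within $\frac1{10}$ of the average of the consecutive integers $\xi(u)$ and $\xi(v)$, while the anchors of $w$ have values $\xi(w)\pm\frac45$.
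Hence ($*$) forces $\xi(w)\in\{\xi(u),\xi(v)\}$.
The line through $p$ in direction $(1,-1)$ therefore crosses the bars of $u$, $v$ and $w$ away from their endpoints.
The function $\eta(x,y):=x-y$ is constant on each bar, and $\eta(p)$ lies strictly between the consecutive integers $\eta(u)$ and $\eta(v)$.
Since $\xi$ and $\eta$ have the same parity on $\mathbb{Z}^2$ and $w\notin\{u,v\}$, we have $\eta(w)\notin\{\eta(u),\eta(v)\}$.
So the bar of $u$ or $v$ passes between $p$ and the bar of $w$, and meets the interior of the triangle that they span.
This contradicts (F2).
Every voter from a border town of $e$ therefore belongs to the district of $u$ or $v$.

Now suppose the district of $u$ has a voter from the $j$th border town of $e=(u,v)$.
The anchors of $u$ are $[-1,1]_e$ and $[-9,-1]_e$.
The interior of the triangle that they span with $[\sigma_j,0]_e$ contains
\begin{equation}
\label{eq.triangle}
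\{[s,\tfrac12]_e:-3<s<-\tfrac jB\}
\qquad\text{and}\qquad
\{[s,0]_e:-5<s<\sigma_j\}.
\end{equation}
By the first of these, the district of $u$ contains the entire tail shadow of this town.
Symmetrically, if the district of $v$ has a voter from this town, then it contains the entire head shadow.
The district of any vertex $w$ has room for at most $b_w$ blue voters from shadows, so the border towns that it meets have total population at most $b_w$.
Since it takes exactly $b_w$ voters from these towns, it contains each of them entirely.
By the second set in \eqref{eq.triangle}, a tail that has one border town of an edge also has all of the later ones.
The border towns are therefore distributed according to a cut.
By \eqref{eq.cut}, this cut gives a flow, which is nonzero on the pinned edge.
\end{proof}

The grid network encodes the clique problem and $k=O(\kappa^2)$, so Lemma~\ref{lem.general} proves Theorem~\ref{thm.general}.

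We close with the upper bound that complements Theorem~\ref{thm.main}(b).
It is essentially due to Capoyleas, Rote and Woeginger~\cite{CRW}, and we include a short proof for completeness.

\begin{proposition}
\label{prop.list}
All legal maps can be listed in time $n^{O(k)}$.
\end{proposition}

\begin{proof}
It suffices to list a family of $n^{O(k)}$ maps that includes every map satisfying (F2) with nonempty districts.
For this purpose, we may shear the plane so that distinct locations have distinct first coordinates.
The \textit{spine} of a district is the segment (possibly a point) from its leftmost location to its rightmost location.
The spines are disjoint, and there are at most $n^{2k}$ choices for them.
The vertical segment from a voter to the spine of her district lies in the hull of that district.
Hence she lies on that spine, or it is the first spine directly above or below her.
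As a vertical line sweeps the plane, each endpoint of a spine makes at most two new pairs of spines consecutive, so at most $4k$ pairs are ever consecutive.
For each such pair, guess how a line that strictly separates the two districts splits the voters; there are $O(n^2)$ possibilities.
These choices determine the district of every voter.
\end{proof}

\end{document}
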